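# Wasserstein Projection Tests with Many Moments: A Beta Law and the Onset of Mass Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein projection (WP) statistic is the cost of moving $n$ observations in $\mathbb R^d$ until they satisfy $k$ moment restrictions. Its distribution theory consists of limits and expansions for a fixed moment function, with no counterpart of the exact normal theory of Hotelling's $T^2$. We obtain such a counterpart for moment functions generated by smooth isotropic Gaussian fields. Up to an exponentially small error in total variation, the null law is $\mathrm{Beta}(k/2,(nd+1-k)/2)$, whatever the normalized covariance kernel. This is Hotelling's law with the sample size $n$ replaced by $nd+1$. When $\log n=o(d)$, it holds as long as $k/(nd)$ stays below $(1+\kappa)^{-2}$, where $\kappa$ is the curvature of the kernel. Empirical likelihood (EL) is already infeasible beyond $k=n/2$. The constant is sharp: just above it, the projection splits mass and the Beta law fails. We also find the non-null law, which shows that transport gives a first-order power gain over tests based on moment values alone.

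## 1 Introduction

A restriction $\mathbb E[\mathbf h(X)]=0$, with $\mathbf h:\mathbb R^d\to\mathbb R^k$, can be tested by asking how far the empirical law $\mathbb Q_n$ must move in order to satisfy it. For the squared Euclidean transport cost $\mathbb W$, the answer is the Wasserstein projection (WP) statistic
$$R_n(\mathbf h)=\inf\{\mathbb W(\mathbb Q_n,\mathbb P):\ \mathbb E_{\mathbb P}[\mathbf h(X)]=0\}.$$
Blanchet, Kang and Murthy [4] found its null limit, and Si et al. [15] treated certain infinite families of restrictions. Lin, Blanchet, Glynn and Nguyen [12] computed the next two terms of $nR_n(\mathbf h)$. From these they derived Edgeworth expansions, Bartlett-type corrections, and a power comparison with empirical likelihood (EL) [14] and Hotelling's $T^2$. In all of this work the restrictions are fixed while $n$ grows.

For the two competitors, the effect of many restrictions is understood exactly when the moment values are Gaussian. The uncentered statistic $T^2/n$ has the law $\mathrm{Beta}(k/2,(n-k)/2)$ [9]. EL is feasible with probability $\mathbb P(\mathrm{Bin}(n-1,1/2)\ge k)$ [19], and its chi-square calibration requires far fewer restrictions [8].

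EL adjusts $n$ weights, whereas WP adjusts $nd$ coordinates and may also split atoms. What, then, is the effective sample size of WP, and how many restrictions can it handle? A finite expansion cannot decide this, because all of its terms may matter once $k$ is comparable to $nd$. We answer the question for Gaussian moment functions by determining the law of the statistic itself.

Our tools come from the geometry of random fields. Signed counts of critical points have explicit expectations [1], and they approximate the far tail of a Gaussian maximum with exponentially small error [17]. Here a similar approximation is needed in the bulk of the distribution and in growing dimension. The landscape seen by one observation is that of a confined particle in a random potential, studied in [5, 6, 20]. We borrow from [10, 16] the idea of conditioning on a critical point and checking its global optimality on the spheres around it.

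The closest results concern random equations on a sphere. Montanari and Subag [13] analyze algorithms for such systems. Kent-Dobias [11] computes the mean Euler characteristic of their solution sets, using Lagrange multipliers and saddle-point methods. Both papers contain analogues of our leading-order value $k/(nd)$. Wang and Kılınç-Karzan [18] prove that the convex relaxation of a nearest-point problem is exact for a fixed number of random quadratic equations. To our knowledge, neither the Beta law nor the splitting threshold has appeared before.

The paper makes four contributions.

1. We determine the null and non-null laws of the WP statistic in a Gaussian-field model, with an error bound that is uniform in $(n,d,k)$; see Theorem 3.1.
2. In the range of that law, chi-square calibration is valid if and only if $k=o(nd)$. We also obtain a Bartlett correction with no estimated coefficients and explicit power gains; see Corollaries 3.2 and 3.3.
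3. We show that the range is sharp and ends where the projection begins to split mass; see Theorem 3.4.
4. We transfer the law and its threshold to one fixed smooth moment function on $\mathbb R^d$, for a class of sampling laws that includes high-dimensional normal data; see Theorem 3.5.

Section 2 describes the model and Section 3 states the results. Section 4 discusses their mechanism and scope. All proofs are in the Supplementary Material.

## 2 Testing framework, assumptions, and quadratic benchmark

Throughout, $N=nd$. The dimensions $d$ and $k$ are written $d_X$ and $d_h$ in [12].

### 2.1 Assumptions

**Assumption 2.1 (Covariance kernel).** The kernel is $B(s)=\mathbb E[e^{-s\Theta}]$, where $\Theta\ge0$ is a bounded random variable with mean one.

Mixtures of exponentials are the radial covariances that are valid in every dimension, and $\mathbb E\Theta=1$ fixes the unit of length. A *standard field* is a centered Gaussian field $f$ on $\mathbb R^d$ with
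$$\mathbb E[f(y)f(y')]=B(|y-y'|^2/2).$$
Its paths are smooth and grow sublinearly. Define
$$\kappa=\sqrt{B''(0)}\ge1,\qquad \alpha_c=(1+\kappa)^{-2}\le 1/4 .$$
The Gaussian kernel $B(s)=e^{-s}$ has $\kappa=1$ and $\alpha_c=1/4$.

**Assumption 2.2 (Gaussian-field model).** The observations $X_i=(Z_i,G_i)$ are i.i.d. The location $Z_i\in\mathbb R^d$ has an arbitrary law. The mark $G_i$ is independent of $Z_i$ and consists of $k$ independent standard fields. The moment function is
$$\mathbf h(z,G)=\Omega^{1/2}\{G(z)+\tau/\sqrt n\},\qquad \Omega\succ0,\quad\tau\in\mathbb R^k .$$
Locations are transported at cost $|z-z'|^2$, and marks cannot be changed.

The null hypothesis is $\tau=0$, and $\lambda=|\tau|^2$ is the noncentrality. The marks give each observation its own independent landscape. Section 3.4 removes them.

By stationarity and linear invariance, we may take $Z_i=0$ and $\Omega=I$. If $Q_i$ denotes the destination law of the $i$th atom, the statistic becomes
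$$R_n=\inf\Big\{\frac1n\sum_{i=1}^n\int|y|^2\,Q_i(dy):\ \sum_{i=1}^n\int G_i\,dQ_i+\sqrt n\,\tau=0\Big\}.\tag{1}$$
We write $R_n^{\rm map}$ for the infimum restricted to point masses $Q_i$, that is, to plans that split no atom.

### 2.2 Quadratic benchmark

The first term in the expansion of [12] is $R_n^{\rm quad}=H_n^\top\mathcal V_n^{-1}H_n/n$. Here $H_n=n^{-1/2}\sum_i\mathbf h(X_i)$, and $\mathcal V_n$ is the average Gram matrix of the Jacobians of $\mathbf h$. In our model $H_n\sim\mathcal N(\tau,I)$, and $n\mathcal V_n$ is an independent Wishart matrix with $N$ degrees of freedom. Hotelling's theorem therefore gives, for $k\le N$,
$$R_n^{\rm quad}\sim\chi_k^2(\lambda)/\chi^2_{N+1-k},\tag{2}$$
with independent numerator and denominator. When $k$ is proportional to $N$, this benchmark turns out to misstate both the location of $R_n$ and its power.

## 3 Main results

### 3.1 The distribution of the WP statistic

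For $1\le l\le N$, let $\beta_l=\mathrm{Beta}(l/2,(N+1-l)/2)$. For $l>N$, let $\beta_l$ be the point mass at one. Define
$$\nu_{k,\lambda}=\sum_{j\ge0}\pi_j\,\beta_{k+2j},\qquad \pi_j=e^{-\lambda/2}\frac{(\lambda/2)^j}{j!}.$$

**Theorem 3.1 (Beta law).** *Let Assumptions 2.1 and 2.2 hold, and fix $\varepsilon\in(0,1)$. There are constants $C,c>0$, depending only on $B$ and $\varepsilon$, such that whenever*
$$k+\lambda\le(1-\varepsilon)\,\alpha_c\,N,\tag{3}$$
*we have*
$$\sup_{U\text{ Borel}}\big|\mathbb P(R_n\in U)-\nu_{k,\lambda}(U)\big|\le\delta,\qquad \delta=CN^5\exp\Big\{-c\,d\min\Big(\frac N{k+\lambda},\sqrt n\Big)\Big\}.$$
*With probability at least $1-\delta$, problem (1) has a unique solution, and this solution splits no atom.*

Under the null, $\nu_{k,0}=\beta_k$ is the law of $T^2/(nd+1)$ computed from $nd+1$ normal observations. By (2), it is also the law of $R_n^{\rm quad}/(1+R_n^{\rm quad})$. In distribution, the combined effect of all higher-order terms is thus a geometric series in the first one.

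We call a sequence of problems *subcritical* if $N\to\infty$, condition (3) holds for a fixed $\varepsilon$, and $(k+\lambda)\log N=o(nd^2)$. Along such a sequence, $\delta$ vanishes faster than every power of $N$. For fixed $d$, this allows $k+\lambda=o(n/\log n)$. If $d\to\infty$ and $\log n=o(d)$, it allows the entire range (3), even with $n=1$.

### 3.2 Implications for calibration and power

**Corollary 3.2 (Wilks range and Bartlett correction).** *Consider a subcritical sequence with $\lambda=0$.*

(i) *The Kolmogorov distance between the laws of $NR_n$ and $\chi_k^2$ tends to zero if and only if $k/N\to0$.*

(ii) *For fixed $k$, the Kolmogorov distance between the laws of $-(N-k/2)\log(1-R_n)$ and $\chi^2_k$ is $O(N^{-2})$. The statistic is set to $+\infty$ when $R_n\ge1$.*

The factor in (ii) is Bartlett's factor for Wilks' lambda [3].

Now let $\Pi_{\rm WP}$ be the power of the test that rejects when $R_n$ exceeds the $(1-\varrho)$-quantile of $\beta_k$. This test does not require knowledge of $\Omega$. Write $\Phi$ for the standard normal distribution function.

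**Corollary 3.3 (Power).** *Fix $\varrho\in(0,1)$ and consider a subcritical sequence.*

(i) *Suppose $k$ and $\lambda$ are fixed. Let $z=\chi^2_{k;1-\varrho}$, and let $g_{k+2,\lambda}$ be the density of $\chi^2_{k+2}(\lambda)$. Then*
$$\Pi_{\rm WP}=\mathbb P(\chi^2_k(\lambda)>z)+\frac{\lambda z}{2N}\,g_{k+2,\lambda}(z)+O(N^{-2}).$$

(ii) *If $k\to\infty$, $k/N\to\alpha$ and $\lambda/\sqrt{2k}\to\Delta<\infty$, then*
$$\Pi_{\rm WP}\to\Phi\Big(\frac{\Delta}{\sqrt{1-\alpha}}-\Phi^{-1}(1-\varrho)\Big).$$

For comparison, consider tests that use only the values $\mathbf h(X_i)$, as EL and $T^2$ do. By the Neyman–Pearson lemma, their power averaged over the direction of $\tau$ is at most $\mathbb P(\chi^2_k(\lambda)>z)$, even when $\Omega$ is known. WP exceeds this bound in every direction. The gain is of order $1/N$ in (i), and of constant order in (ii) when $\alpha,\Delta>0$.

**Table 1.** Coefficient of $\Delta$ in the limiting power in case (ii). Larger is better.

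| Test | Coefficient |
|---|---|
| WP | $(1-\alpha)^{-1/2}$ |
| Chi-square test on the values, $\Omega$ known | $1$ |
| Quadratic benchmark (2) | $(1-\alpha)^{1/2}$ |

### 3.3 Sharpness and mass splitting

**Theorem 3.4 (Onset of splitting).** *Let Assumptions 2.1 and 2.2 hold with $\lambda=0$. Let $d\to\infty$, let $n=n(d)\ge1$ be arbitrary, and suppose $k/N\to\alpha\in(\alpha_c,\kappa^{-2})$. Then there is $\alpha'<\alpha$ such that*
$$\mathbb P(R_n\le\alpha')\to1,\qquad\text{whereas}\qquad \mathbb P(R_n^{\rm map}\le u)\to0\quad\text{for every }u<\alpha .$$

Since $\beta_k$ concentrates at $\alpha$, both conclusions of Theorem 3.1 fail in this range. Splitting saves a fixed fraction of the cost, and the Beta-calibrated test has size tending to zero. For the Gaussian kernel, the theorem covers every $\alpha\in(1/4,1)$.

### 3.4 A fixed moment function on Euclidean space

We return to unmarked data. Draw once a function $g:\mathbb R^d\to\mathbb R^k$ whose coordinates are independent standard fields with the Gaussian kernel. Given a sampling law $\mathbb P^\star$ on $\mathbb R^d$, put
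$$\mathbf h=g-\mathbb E_{\mathbb P^\star}[g(X)]+\tau/\sqrt n .$$
Let $X_1,X_2,\dots$ be i.i.d. from $\mathbb P^\star$, independently of $g$.

**Theorem 3.5 (Beta law for a typical moment function).** *Suppose that $N\to\infty$ and that there is a sequence $D$ with $D^2/(\sqrt n+\log N)\to\infty$ for which $\mathbb P(|X_1-X_2|<D)$ vanishes faster than every power of $N$. Along a subcritical sequence,*
$$\sup_u\big|\mathbb P(R_n(\mathbf h)\le u\mid\mathbf h)-\nu_{k,\lambda}([0,u])\big|\to0\quad\text{in probability}.$$
*In the regime of Theorem 3.4, $\mathbb P(R_n(\mathbf h)\le\alpha'\mid\mathbf h)\to1$ in probability.*

**Example 3.6 (Normal data).** Let $\mathbb P^\star=\mathcal N(0,I_d)$ with $d\to\infty$ and $n=o(d^2)$. The hypothesis holds with $D^2=d$. For most $\mathbf h$, the null sampling distribution is asymptotically $\beta_k$ if $\lim k/(nd)<1/4$. It is not if the limit lies in $(1/4,1)$.

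## 4 Discussion

### 4.1 Where curvature enters

Curvature governs the corrections in [12], yet the Beta law does not depend on $\kappa$. The reason is that the Hessian of a stationary Gaussian field has expected characteristic polynomial $z^d$ (Lemma S.1). The first instance of this cancellation can be seen in the quartic tensor of [12, Section S2.9.6]. For $k=1$, its Hessian and third-derivative terms have expectations $-\kappa^2d(d+2)$ and $+\kappa^2d(d+2)$.

Curvature instead determines where the law ends. The landscape of a single observation develops many critical points only at the larger ratio $\kappa^{-2}$ [5, 20]. Splitting becomes profitable earlier because averaging the moment function over two nearby points reduces its variance.

### 4.2 Scope

Like Hotelling's theorem, these results concern a Gaussian model. Theorem 3.5 needs observations that are many correlation lengths apart, so it does not cover slowly varying moment functions. The power gain arises because the behavior of $\mathbf h$ near each observation carries information about $\tau$. We do not claim that WP uses this information optimally, and we do not determine its law above the threshold.

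## 5 Conclusions

For Gaussian moment functions, the WP statistic has the null law of Hotelling's statistic with $nd+1$ observations. This gives calibration and power formulas for many more restrictions than EL or $T^2$ can accommodate. In high dimension, the formulas remain valid until the projection starts to split mass, at $k=nd/(1+\kappa)^2$.

# Supplementary Material

## S1 Notation reference

For a symmetric matrix $L$, we write $|L|$ for its matrix absolute value and $e_m(L)$ for the $m$th elementary symmetric function of its eigenvalues. Hermite polynomials are defined by $e^{xz-z^2/2}=\sum_m\mathrm{He}_m(x)z^m/m!$. Surface measure on $S^{k-1}$ is $d\omega$, which is counting measure when $k=1$. Constants $C,c>0$ may change between lines and never depend on $n,d,k,\lambda$.

## S2 Technical development

### S2.1 Results used from the literature

We use Gaussian concentration, Dudley's entropy bound and the Sudakov–Fernique inequality [1], Wigner's semicircle law, and the following two results.

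**Kac–Rice formula** [2, Theorems 6.2 and 6.4, Proposition 6.5]. Let $F$ be a smooth Gaussian map from an open subset of $\mathbb R^m$ to $\mathbb R^m$, jointly Gaussian with a continuous field $G$. Suppose each $F(z)$ has a density $p_z$. Then all zeros of $F$ are almost surely nonsingular, and for Borel $\varphi\ge0$,
$$\mathbb E\sum_{F(z)=0}\varphi(z,G)=\int\mathbb E\big[|\det\nabla F(z)|\,\varphi(z,G)\mid F(z)=0\big]\,p_z(0)\,dz .$$
The reference treats bounded continuous weights. Both sides are measures, so the identity extends to Borel weights.

**Gordon's inequalities** [7]. Let $V_t$ be a continuous centered Gaussian process with unit variance on a compact set, and put $\mathsf g=\mathbb E\max_tV_t$. Let $\mathbf V_t\in\mathbb R^k$ consist of $k$ independent copies. Then
$$\mathbb E\min_t|\mathbf V_t|\ge\mathbb E\chi_k-\mathsf g,\qquad \mathbb E\min_{|\omega|=1}\max_t\,\omega\cdot\mathbf V_t\ge\mathsf g-\mathbb E\chi_k .\tag{S.1}$$
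By Gaussian concentration, both random variables have variance at most one.

### S2.2 Estimates for one observation

Let $f$ be a standard field. Its gradient at zero is $\mathcal N(0,I)$ and is independent of $(f(0),\nabla^2f(0))$. Also $\mathbb E[f(0)\nabla^2f(0)]=-I$, and
$$\mathbb E[\partial_{ij}f(0)\,\partial_{i'j'}f(0)]=\kappa^2(\delta_{ij}\delta_{i'j'}+\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).\tag{S.2}$$
The first lemma is classical; see [1, Chapter 11].

**Lemma S.1 (Expected determinant).** *For every $z$, $\mathbb E\det(zI-\nabla^2f(0))=z^d$.*

*Proof.* Principal minors of odd size have mean zero. Expand a minor of positive even size over permutations $\pi$ and apply Wick's formula. Fix a pairing of the rows and one pair $\{i,j\}$ in it. Exchanging $\pi(i)$ and $\pi(j)$ reverses the sign. It preserves the product of covariances, because (S.2) is symmetric in all four indices. Thus every nonempty principal minor has mean zero. ∎

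For $r>0$ and $t\ge0$, define
$$M(f)=I-\frac r{\sqrt d}\nabla^2f(0),\qquad \mathcal D_t(f)=\det\big(|M(f)-tI|+tI\big),$$
$$\mathsf T(f)=\sup_{v\ne0}\frac{f(v)-f(0)-\nabla f(0)\cdot v}{\sqrt d\,|v|^2/2}.$$
The quantity $\mathcal D_t$ is nondecreasing in $t$, so $\mathcal D_t\ge|\det M|$. If $r\mathsf T<1-t$, then $M\succ tI$ and $\mathcal D_t=\det M$. With $s=|v|^2/2$, put
$$\mu_r(v)=-r\sqrt d\,\{B'(s)+2sB''(s)/d\}.$$

**Lemma S.2 (The determinant acts as a shift).** *Fix $0<r_1<1/\kappa$ and $0<t<(1-\kappa r_1)^2$. As $d\to\infty$, uniformly over $r\in(0,r_1]$ and Borel sets $\mathcal A$ of functions,*
$$\mathbb E[\mathcal D_t(f)\mathbf 1\{f\in\mathcal A\}]\le e^{o(d)}\,\mathbb P(f+\mu_r\in\mathcal A)^{1/6}.$$

*Proof.* Let $\theta=\kappa r$ and $\sigma=d^{-1}\operatorname{tr}\nabla^2f(0)$, so that $\operatorname{Var}\sigma=\kappa^2(1+2/d)$. By (S.2), $M=zI-\theta W$. Here $z=1-r\sigma/\sqrt d$, and $W$ is the traceless part of a GOE matrix with off-diagonal variance $1/d$.

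Let $\mathrm{sc}$ be the semicircle law on $[-2,2]$, and let $\mathsf w$ be its 1-Wasserstein distance from the spectral measure of $W$. Then $\mathbb E\mathsf w\to0$. By the Hoffman–Wielandt inequality, $\mathsf w$ is $\sqrt2/d$-Lipschitz in the underlying standard normal variables. Hence $\mathbb Ee^{Kd\mathsf w}=e^{o(d)}$ for each fixed $K$. The function $\ell(x)=\log(|x-t|+t)$ is $1/t$-Lipschitz, so
$$\log\mathcal D_t\le d\Lambda(z)+d\mathsf w/t,\qquad\Lambda(z)=\int\ell(z-\theta x)\,\mathrm{sc}(dx).$$

We claim that $\Lambda(z)-z^2/(4\theta^2)$ is concave. For a standard Cauchy variable $\mathsf C$, the Poisson integral formula gives
$$\ell(x)=\mathbb E\log\big|x-t+it|\mathsf C|\big|.$$
In the upper half-plane, the Cauchy transform $\mathsf m$ of $\mathrm{sc}$ satisfies $|\mathsf m|<1$ and $\mathsf m'=1-1/(1-\mathsf m^2)$. Therefore $\operatorname{Re}\mathsf m'\le1/2$. This proves concavity for each value of $\mathsf C$, and averaging proves the claim.

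At $z_*=1+\theta^2$ we have $z_*-2\theta>t$, so $\ell=\log$ on the relevant interval. The standard semicircle integrals give $\Lambda(z_*)=\theta^2/2$ and $\Lambda'(z_*)=1$. Concavity now yields
$$d\Lambda(z)\le-r\sqrt d\,\sigma-\frac{d\theta^2}2+\frac{(\sigma+\kappa^2r\sqrt d)^2}{4\kappa^2}.$$

Since $\operatorname{Cov}(\sigma,f(v))=B'(s)+2sB''(s)/d$, tilting by $e^{-r\sqrt d\sigma}$ shifts $f$ by $\mu_r$. The tilt leaves $W$ unchanged and has normalizing constant $e^{d\theta^2/2+\theta^2}$. Thus
$$\mathbb E[\mathcal D_t\mathbf 1\{f\in\mathcal A\}]\le e^{\theta^2}\,\mathbb E\Big[e^{(\sigma/\kappa-2\theta/\sqrt d)^2/4}\,e^{d\mathsf w/t}\,\mathbf 1\{f+\mu_r\in\mathcal A\}\Big].$$
Apply Hölder's inequality with exponents $3/2,6,6$. The first factor is bounded for $d\ge7$, and the second is $e^{o(d)}$. ∎

**Lemma S.3 (Global optimality for one observation).** *Let $r_1,t$ be as in Lemma S.2. For all $d\ge1$ and $r\in(0,r_1]$,*
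$$\mathbb E[\mathcal D_t(f)\mathbf 1\{r\mathsf T(f)\ge1-t\}]\le Ce^{-cd/r^2}.$$

*Proof.* For $p>0$ and a unit vector $e$, let
$$Y(p,e)=\frac2{p^2}\{f(pe)-f(0)-p\nabla f(0)\cdot e\}=2\int_0^1(1-u)\,\partial_e^2f(upe)\,du .$$
The integral also defines $Y(0,e)$ and shows that $\operatorname{Var}Y\le3\kappa^2$.

Put $s=p^2/2$ and $\vartheta(p)^2=\{1+B'(s)\}/s\le\kappa^2$. For $|v|=|v'|=p$, the variance of $f(v)-f(v')-\nabla f(0)\cdot(v-v')$ is
$$2\{1-B(|v-v'|^2/2)\}+\{1+2B'(s)\}|v-v'|^2\le2\{1+B'(s)\}|v-v'|^2 .$$
Hence $\|Y(p,e)-Y(p,e')\|_{L^2}\le2\vartheta(p)|e-e'|$. The Sudakov–Fernique inequality gives
$$\mathbb E\max_eY(p,e)\le2\vartheta(p)\sqrt d.\tag{S.3}$$

Using the integral for $p\le1$ and the quotient for $p\ge1$, we find $\|\partial_pY\|_{L^2}\le C(1+p)^{-2}$. So $Y$ is $L^2$-Lipschitz in $(\psi,e)$, where $\psi(p)=p/(1+p)$. Dudley's bound gives $\mathbb E\sup|Y|\le C\sqrt d$ and, for $\eta\le1$,
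$$\mathbb E\sup_{e,\ |\psi(p)-\psi(p')|\le\eta}|Y(p,e)-Y(p',e)|\le C\eta\sqrt{d\log(2/\eta)}.\tag{S.4}$$

Because $B''\ge0$,
$$\mathsf T(f+\mu_r)\le\mathsf T_r:=\sup_{p,e}\{Y(p,e)/\sqrt d-r\vartheta(p)^2\}.$$
The function $\vartheta^2$ is uniformly continuous in $\psi$. Apply (S.3) and Gaussian concentration on a finite $\eta$-net in $\psi$, and apply (S.4) between net points. Letting $d\to\infty$ and then $\eta\to0$, we obtain, uniformly in $r\le r_1$,
$$r\,\mathbb E\mathsf T_r\le\max_{0\le\vartheta\le\kappa}(2r\vartheta-r^2\vartheta^2)+o(1)=1-(1-\kappa r)^2+o(1).$$
For large $d$ this is below $1-t$ by a fixed margin. Concentration gives $\mathbb P(r\mathsf T_r\ge1-t)\le e^{-cd/r^2}$, and Lemma S.2 proves the claim for $d\ge d_0$.

For $d<d_0$, use the Cauchy–Schwarz inequality with $\mathbb E\mathcal D_t^2\le C$ and $\mathbb P(r\mathsf T\ge1-t)\le Ce^{-c/r^2}$. ∎

### S2.3 Proof of Theorem 3.1

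#### S2.3.1 Proof roadmap

Step 1 identifies the Lagrange points that solve (1) and shows that there is at most one. Step 2 expresses the probability of such a point as an integral. Step 3 evaluates that integral after the requirement of global optimality is dropped. Step 4 bounds the error made by dropping it.

Set
$$\gamma=\max\Big\{\frac{k+\lambda}N,\ \frac{(1-\varepsilon)\alpha_c}{\sqrt n}\Big\},\qquad u_0=(1+\varepsilon)\gamma,\qquad\eta=\frac{\varepsilon^2}4,\qquad r_0=\frac{\sqrt{u_0}}{1-\eta}.$$
Then $u_0\le1/4$, and
$$r_0\le r_1:=\frac{\sqrt{(1-\varepsilon^2)\alpha_c}}{1-\eta}<\frac1{1+\kappa}.$$
It follows that $t_1:=r_1^2<(1-\kappa r_1)^2$, so Lemma S.3 applies to $(r_1,t_1)$. This is where the constant $\alpha_c$ is needed.

#### S2.3.2 Step 1: dual certificates

For $y=(y_1,\dots,y_n)\in\mathbb R^N$, let $S(y)=\sum_iG_i(y_i)+\sqrt n\tau$, with $k\times N$ Jacobian $J$. For $\zeta\in\mathbb R^k\setminus\{0\}$, define
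$$F(y,\zeta)=(y-J(y)^\top\zeta,\ S(y)).$$
Then
$$\nabla F=\begin{pmatrix}L&-J^\top\\J&0\end{pmatrix},\qquad L=I-\nabla^2(\zeta\cdot S).$$
A *certificate* is a nonsingular zero of $F$ at which each $y_i$ is the unique minimizer of $|\cdot|^2/2-\zeta\cdot G_i$.

Given a certificate, every feasible $(Q_i)$ of finite cost satisfies
$$\sum_i\int\frac{|v|^2}2\,dQ_i=\sum_i\int\Big(\frac{|v|^2}2-\zeta\cdot G_i(v)\Big)dQ_i-\sqrt n\,\zeta\cdot\tau\ \ge\ \frac{|y|^2}2 .\tag{S.5}$$
Equality holds only for $Q_i=\delta_{y_i}$. So this plan is the unique solution of (1), and $R_n=|y|^2/n$.

In particular $y$ is unique. Nonsingularity forces $J$ to have rank $k$, so $\zeta$ is unique too. The expected number of certificates in a set is therefore the probability that the set contains one.

#### S2.3.3 Step 2: counting certificates

Fix $(y,\zeta)$ and write $\zeta=\rho\omega$ with $|\omega|=1$. The functions $f_i=\omega\cdot G_i(y_i+\cdot)$ are independent standard fields. Put
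$$\xi=(\nabla f_i(0))_{i\le n},\qquad A=n^{-1/2}\sum_if_i(0),\qquad a=-\tau\cdot\omega .$$
The equation $F=0$ says that $\xi=y/\rho$, that $A=a$, and that the components of $S$ orthogonal to $\omega$ vanish. The density of $F$ at zero is $(2\pi n)^{-k/2}e^{-\lambda/2}$ times the density of $\rho\xi$ at $y$. At a zero, the minimization requirement is the event
$$\mathcal C=\big\{\rho\{f_i(v)-f_i(0)-\nabla f_i(0)\cdot v\}<|v|^2/2\ \text{ for all }i\text{ and }v\ne0\big\}.$$

Work in an eigenbasis of $L$, with eigenvalues $\ell_j$. The Schur complement and Cauchy–Binet formulas give
$$\det\nabla F=\sum_{|I|=k}(\det J_I)^2\prod_{j\notin I}\ell_j .$$
On $\mathcal C$ we have $L\succeq0$, so this determinant is nonnegative.

After a rotation of $\mathbb R^k$, the first row of $J$ is $\xi$. The other rows are standard normal and independent of the $f_i$ and of the conditioning. Averaging over them replaces the determinant by
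$$\mathcal J=(k-1)!\sum_{|I|=k}\Big(\sum_{j\in I}\xi_j^2\Big)\prod_{j\notin I}\ell_j .$$

Introduce the coordinates $x=\sqrt n/\rho$ and $u=|y|^2/n=|\xi|^2/x^2$. Integration over $y$ in the Kac–Rice formula removes the conditioning on $\xi$. Writing $\mathbb E_a$ for expectation given $A=a$, we obtain
$$\mathbb P(\text{a certificate has }(u,x)\in\mathcal U)=\frac{e^{-\lambda/2}}{(2\pi)^{k/2}}\int_{S^{k-1}}\int_0^\infty\mathbb E_a\big[\mathcal J\,\mathbf 1_{\mathcal C}\,\mathbf 1_{\mathcal U}(u,x)\big]\frac{dx\,d\omega}{x^{k+1}} .\tag{S.6}$$
We use this for subsets of the window
$$\mathcal Z=\{(u,x):\ e^{-N}\le u\le u_0,\ \ |x\sqrt u-\sqrt N|\le\eta\sqrt N\}.$$

#### S2.3.4 Step 3: evaluating the signed count

**Lemma S.4 (Signed density).** *With $\mathbf 1_{\mathcal C}$ removed, the right side of (S.6) equals $\int_{\mathcal U}\sum_{k+2j\le N}\pi_jq_{k+2j}\,du\,dx$, where*
$$q_l(u,x)=\frac{2^{-(N+l)/2}\,N!}{\Gamma(l/2)\,\Gamma(N/2+1)\,(N-l)!}\;u^{N/2}\,x\,e^{-ux^2/2}\,\mathrm{He}_{N-l}(x).$$

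*Proof.* Let $m=N-k$. The vector $\xi$ is independent of $(A,L)$. Averaging over its direction replaces $\mathcal J$ by $k!\,e_m(L)|\xi|^2/N$. The factor $|\xi|^2/N$ turns the $\chi^2_N$ density of $|\xi|^2=ux^2$ into the $\chi^2_{N+2}$ density.

Gaussian regression gives $L=L_0+(A/x)I$, with $L_0$ independent of $A$. The blocks of $L$ are independent, so Lemma S.1 gives $\mathbb E\det(L+zI)=(1+z)^N$. Gaussian smoothing is injective on polynomials, and $\mathbb E\,\mathrm{He}_N(w+A)=w^N$. Hence
$$\mathbb E_a\det(L+zI)=x^{-N}\mathrm{He}_N(x+a+xz).$$
Taking the coefficient of $z^k$, we get $\mathbb E_ae_m(L)=\binom Nkx^{-m}\mathrm{He}_m(x+a)$. The signed density is therefore
$$\frac{e^{-\lambda/2}\,N!\;u^{N/2}\,x\,e^{-ux^2/2}}{2^{N/2+1}\,\Gamma(N/2+1)\,m!}\int_{S^{k-1}}\mathrm{He}_m(x+a)\frac{d\omega}{(2\pi)^{k/2}} .$$
Expand $\mathrm{He}_m(x+a)=\sum_i\binom mia^i\,\mathrm{He}_{m-i}(x)$. Odd powers of $a$ integrate to zero, and
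$$\int_{S^{k-1}}a^{2j}\frac{d\omega}{(2\pi)^{k/2}}=\frac{2^{1-k/2}\,(2j)!\,\lambda^j}{4^j\,j!\,\Gamma(k/2+j)} .$$
The term with $i=2j$ is then $\pi_jq_{k+2j}$. ∎

**Lemma S.5 (Beta marginal).** *For $1\le l\le N$ and Borel $U\subset(0,1/4]$,*
$$\Big|\int_U\int_{|x\sqrt u-\sqrt N|\le\eta\sqrt N}q_l\,dx\,du-\beta_l(U)\Big|\le CNe^{-\eta^2N/2}.$$

*Proof.* Let $m=N-l$. Integrate $\mathrm{He}_m$ term by term and use the duplication formula for $\Gamma$. This gives
$$\int_0^\infty q_l\,dx=\frac{\Gamma(\frac{N+1}2)}{\Gamma(\frac l2)\,\Gamma(\frac{m+1}2)}\;u^{l/2-1}\sum_{j\le m/2}\binom{(m-1)/2}j(-u)^j .$$
For odd $m$, this is exactly the density of $\beta_l$. For even $m$, the omitted binomial coefficients have modulus at most one, so the sum differs from $(1-u)^{(m-1)/2}$ by at most $u^{m/2}$. The Gamma factor is at most $CN2^{N/2}$. The integrated error is thus at most $C2^{-N/2}$.

It remains to bound the contribution of $x$ outside the stated interval. Put $\varsigma=\sqrt{Nu}$ and $w=x\sqrt u$. Cauchy's estimate on the circle $|z|=\varsigma$ gives
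$$|\mathrm{He}_m(x)|\le m!\,\varsigma^{-m}\times\begin{cases}e^{x\varsigma-\varsigma^2/2},&x\ge2\varsigma,\\ e^{x^2/4+\varsigma^2/2},&0\le x\le2\varsigma .\end{cases}$$
Multiply by $e^{-ux^2/2}$. In the first case the exponent becomes $N(1-u)/2-(w-\sqrt N)^2/2$. In the second case it increases up to $x=2\varsigma$, where $w=2u\sqrt N\le\sqrt N/2$. Stirling's formula now yields
$$|q_l(u,x)|\,dx\le C\,\frac{(Nu/2)^{l/2}e^{-Nu/2}}{\Gamma(l/2)\,u}\;w\exp\Big\{-\tfrac12\big(\max(w,\sqrt N/2)-\sqrt N\big)^2\Big\}\,dw .$$
The fraction is the density of $\chi_l^2/N$. The integral over $|w-\sqrt N|>\eta\sqrt N$ is at most $CNe^{-\eta^2N/2}$. ∎

#### S2.3.5 Step 4: bounding the uncertified zeros

**Lemma S.6 (Error bound).** *With $\mathcal J\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal U}$ replaced by $|\mathcal J|\mathbf 1_{\mathcal C^c}\mathbf 1_{\mathcal Z}$, the right side of (S.6) is at most $CN^5e^{-cd/\gamma}$, provided this bound is at most one.*

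*Proof.* Put
$$r=\rho\sqrt d=\sqrt N/x,\qquad b=k/\sqrt{k+\lambda},\qquad t=b/x .$$
On $\mathcal Z$ we have $|\xi|^2\le4N$ and $e^{-N/2}/2\le r\le r_0$. So $x$ lies in an interval of logarithmic length at most $CN$, and $t\le r\sqrt{k/N}\le t_1$. Since $t^ke_{N-k}(|L|)\le\det(|L|+tI)$,
$$x^{-k}|\mathcal J|\mathbf 1_{\mathcal C^c}\mathbf 1_{\mathcal Z}\le4N(k-1)!\,b^{-k}\,\Xi,\qquad\Xi=\det(|L|+tI)\,\mathbf 1_{\mathcal C^c}.\tag{S.7}$$

*Removing the conditioning.* Write $f_i=f_i^0+n^{-1/2}A\,B(|\cdot|^2/2)$, with $(f_i^0)$ independent of $A$. Lower $A$ from $a$ to some $a'\in[a-b/N,a]$. This does not decrease $f_i(v)-f_i(0)$ and does not change $\xi$, so it preserves $\mathcal C^c$. It moves each eigenvalue of $L$ by at most $t/N$. Hence
$$\mathbb E_a\Xi\le(1+1/N)^N\,\mathbb E_{a'}\Xi .$$
Let $\widetilde{\mathbb E}$ denote expectation when $A\sim\mathcal N(-b,1)$. Integrating over $a'$ and using $|a|,b\le\sqrt N$, we get
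$$\mathbb E_a\Xi\le\frac{CN}b\,e^{(a+b)^2/2}\,\widetilde{\mathbb E}\,\Xi .\tag{S.8}$$

*Factorizing over observations.* Under $\widetilde{\mathbb E}$, we have $f_i=\tilde f_i-n^{-1/2}b\,B(|\cdot|^2/2)$ for independent standard fields $\tilde f_i$. The $i$th block of $L$ is $M(\tilde f_i)-tI$. Since $1-B(s)\le s$, the event $\mathcal C$ holds whenever $r\mathsf T(\tilde f_i)<1-t_1$ for all $i$. Therefore
$$\Xi\le\prod_i\mathcal D_{t_1}(\tilde f_i)\ \sum_i\mathbf 1\{r\mathsf T(\tilde f_i)\ge1-t_1\}.$$

Let $\epsilon_1=Ce^{-cd/\gamma}$ be the bound of Lemma S.3 for $r\le r_0$. By the proviso we may assume $n\epsilon_1\le1$. Off the exceptional event of that lemma $\mathcal D_{t_1}=\det M$, and on it $|\det M|\le\mathcal D_{t_1}$. Since $\mathbb E\det M=1$ by Lemma S.1, we have $\mathbb E\mathcal D_{t_1}\le1+2\epsilon_1$. Thus
$$\widetilde{\mathbb E}\,\Xi\le n\epsilon_1(1+2\epsilon_1)^{n-1}\le Cn\epsilon_1 .\tag{S.9}$$

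*Integrating over directions.* Choose coordinates $\omega=(\omega_1,\omega')$ with $a=\sqrt\lambda\,\omega_1$. The Cauchy–Schwarz inequality gives
$$(a+b)^2\le(k+\lambda)\omega_1^2+k=2k+\lambda-(k+\lambda)|\omega'|^2 .$$
For a radially decreasing $\varphi\ge0$ on $\mathbb R^{k-1}$, polar coordinates in the unit ball of $\mathbb R^k$ show that $\int_{S^{k-1}}\varphi(\omega')\,d\omega\le2k\int_{\mathbb R^{k-1}}\varphi$. Consequently,
$$\frac{(k-1)!\,e^{-\lambda/2}}{(2\pi)^{k/2}\,b^{k+1}}\int_{S^{k-1}}e^{(a+b)^2/2}d\omega\le C\,\frac{k!\,e^k}{k^k}\,\frac{\sqrt{k+\lambda}}b\le CN .\tag{S.10}$$
Combining (S.7)–(S.10) and integrating against $dx/x$ gives the bound $CN^4n\epsilon_1$. ∎

#### S2.3.6 Combining steps

The definition of $\gamma$ gives $N\ge N\gamma\ge cd/\gamma$ and $1/\gamma\ge\min\{N/(k+\lambda),\sqrt n\}$. We may assume $\delta\le1$, since otherwise there is nothing to prove. The proviso of Lemma S.6 then holds.

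The law $\beta_l$ is that of $\sum_{i\le l}Z_i^2/\sum_{i\le N+1}Z_i^2$ for independent standard normal $Z_i$. Chernoff bounds for Poisson and chi-square variables give
$$\nu_{k,\lambda}((u_0,1])\le Ce^{-cN\gamma}.$$
Also $\nu_{k,\lambda}([0,e^{-N}))\le\beta_1([0,e^{-N}))\le C\sqrt Ne^{-N/2}$.

Together with (S.6) and Lemmas S.4–S.6, these bounds show that for every Borel set $U$,
$$\mathbb P(\text{there is a certificate in }\mathcal Z\text{ and }R_n\in U)\ge\nu_{k,\lambda}(U)-\delta .$$
Applying this to $U$ and to its complement proves the total variation bound. Taking $U=\mathbb R$ proves the last assertion of the theorem. ∎

For later use, note that a certificate in $\mathcal Z$ has $|\zeta|\le d^{-1/2}$.

### S2.4 Proofs of Corollaries 3.2 and 3.3

By Theorem 3.1, it suffices to work with $\nu_{k,\lambda}$.

Let $R\sim\beta_l$. For fixed $l$, the ratio representation above gives $NR\Rightarrow\chi^2_l$. If $l\to\infty$ and $l/N\to\alpha<1$, the delta method gives
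$$(NR-l)/\sqrt{2l}\Rightarrow\mathcal N(0,1-\alpha).$$
Passing to subsequences proves Corollary 3.2(i). In Corollary 3.3(ii), the Poisson index $j$ satisfies $2j/\sqrt{2k}\to\Delta$ in probability. The same limit with $l=k+2j$ then gives the stated power.

The density of $-(N-l/2)\log(1-R)$ at $v$ is proportional to
$$v^{l/2-1}e^{-v/2}\Big(\frac{\sinh w}w\Big)^{l/2-1},\qquad w=\frac v{2N-l}.$$
The last factor differs from one by at most $lw^2e^{lw}$. For $l\le N^{1/4}$, this law is therefore within $Cl^3/N^2$ of $\chi^2_l$ in total variation. This proves Corollary 3.2(ii).

On the same scale, the critical value for the component $l=k+2j$ is $z(1-j/N)+O((1+j)N^{-2})$. That component rejects with probability
$$\mathbb P(\chi^2_{k+2j}>z)+\frac{jz}N\,g_{k+2j,0}(z)+O\big((1+j)^3N^{-2}\big).$$
The Poisson mass of $l>N^{1/4}$ is negligible. Summing over $j$ with $j\pi_j=(\lambda/2)\pi_{j-1}$ proves Corollary 3.3(i). ∎

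### S2.5 Proof of Theorem 3.4

*Plans without splitting.* Consider $V_y=n^{-1/2}\sum_if_i(y_i)$ on the ball $|y|^2\le nu$, with independent standard fields $f_i$. Its increments have variance at most $|y-y'|^2/n$, so $\mathsf g\le\sqrt{Nu}$ by Sudakov–Fernique. For $u<\alpha$, the first inequality in (S.1) shows that, with probability tending to one, $S$ has no zero in this ball. This proves the assertion about $R_n^{\rm map}$.

*Splitting one atom.* The condition $\alpha_c<\alpha<\kappa^{-2}$ implies
$$K:=1+\alpha-(1-\kappa\sqrt\alpha)^2>1 .$$
Fix $K'\in(1,K)$ and a small $p>0$. Put $r^2=\alpha-K'p^2$, and define
$$\Psi(f)=\max_{|e|=1}\frac{f(pe)+f(-pe)}2,\qquad m_p=r+p^2\Big(\kappa-\frac{r\kappa^2}2\Big)-p^{5/2}.$$

We have
$$\Psi(f)=f(0)+\frac{p^2}4\max_e\{Y(p,e)+Y(p,-e)\}.$$
Wigner's law gives $\mathbb E\max_eY(0,e)\ge(2\kappa-o(1))\sqrt d$. By (S.4),
$$\mathbb E\Psi(f)\ge p^2\big(\kappa-Cp\sqrt{\log(2/p)}-o(1)\big)\sqrt d .$$
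Moreover, $\mu_r(pe)\ge r(1-\kappa^2p^2/2)\sqrt d-o(1)$ and $\nabla\mu_r(0)=0$. For $p$ small enough, concentration therefore shows that
$$\mathcal A=\{f:\ \Psi(f)<m_p\sqrt d\ \text{ or }\ |\nabla f(0)|>(1+p^3)\sqrt d\}$$
satisfies $\mathbb P(f+\mu_r\in\mathcal A)\le e^{-cd}$ for large $d$.

Consider the critical points $y$ of $rf/\sqrt d-|\cdot|^2/2$ with $f(y+\cdot)\in\mathcal A$. By the Kac–Rice formula and stationarity, their expected number is $\mathbb E[|\det M|\mathbf 1\{f\in\mathcal A\}]$. Since $r<1/\kappa$, Lemma S.2 shows that this tends to zero.

A global maximizer exists, is a critical point, and satisfies $y=r\nabla f(y)/\sqrt d$. So, with probability tending to one,
$$\max_{|y|\le r(1+p^3)}\Psi(f(y+\cdot))\ge m_p\sqrt d .$$
This maximum has variance at most one. Its mean is thus at least $m_p\sqrt d-2$ for large $d$.

*A cheaper feasible plan.* Consider all plans
$$Q_i=\tfrac12(\delta_{y_i+pe_i}+\delta_{y_i-pe_i}),\qquad|y_i|\le r(1+p^3),\quad|e_i|=1 .$$
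Their cost is at most
$$\alpha':=r^2(1+p^3)^2+p^2=\alpha-(K'-1)p^2+o(p^2).$$
Let $v_p=\{1+B(2p^2)\}/2=1-p^2+O(p^4)$. The process $V_Q=(nv_p)^{-1/2}\sum_i\int f_i\,dQ_i$ has unit variance. The previous estimate gives
$$\liminf_{d\to\infty}\frac{\mathsf g^2}N\ge\frac{m_p^2}{v_p}=\alpha+(K-K')p^2+o(p^2).$$

Choose $p$ so small that $\alpha'<\alpha<m_p^2/v_p$. By the second inequality in (S.1), the convex hull of the vectors $\mathbf V_Q$ contains the centered ball of radius $c\sqrt N$ with probability tending to one. A mixture of these plans is then feasible for (1) and costs at most $\alpha'$. ∎

### S2.6 Proof of Theorem 3.5

Take two independent samples of size $n$. With probability tending to one, all $2n$ points are at least $D$ apart. Condition on such points $x_1,\dots,x_{2n}$, and put $g_i=g(x_i+\cdot)$.

*Coupling with independent fields.* For $i\ne j$, let
$$w_{ij}(v)=\exp\{-|x_i-x_j|^2/4-(x_i-x_j)\cdot v\}.$$
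In each coordinate, the covariance of $g_i(v)$ and $g_j(v')$ is $w_{ij}(v)w_{ji}(v')e^{-|v-v'|^2/2}$.

Take independent copies of $g$: one $G_i$ for each $i$, one $F_{ij}=F_{ji}$ for each unordered pair, and one $F'_{ij}$ for each ordered pair. Comparing covariances shows that
$$\Big(g_i+\sum_{j\ne i}w_{ij}F'_{ij}\Big)_{i\le2n}\ \overset d=\ \Big(G_i+\sum_{j\ne i}w_{ij}F_{ij}\Big)_{i\le2n}.$$
Couple the two constructions so that these families are equal.

For any copy $F$ of $g$, Sudakov–Fernique gives $\mathbb E\max_{|v|\le s}|F(v)|\le\sqrt k+s\sqrt d$. Use concentration and a union bound over integer radii and over the $O(n^2)$ fields. With probability tending to one, all the fields satisfy
$$|F(v)|\le4\sqrt N+2\sqrt d\,|v|\qquad\text{for all }v .\tag{S.11}$$

On the ball $|v|\le D/8$ we have $w_{ij}\le e^{-D^2/8}$. Also
$$\mathbb E|\mathbb E_{\mathbb P^\star}g|^2=k\,\mathbb Ee^{-|X_1-X_2|^2/2}$$
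vanishes faster than every power of $N$. Hence, with probability tending to one,
$$|\mathbf h(x_i+v)-G_i(v)-\tau/\sqrt n|\le N^{-10}\qquad\text{for all }i\text{ and }|v|\le D/8 .\tag{S.12}$$

If $|\zeta|\le d^{-1/2}$, then (S.11) gives $|\zeta\cdot F(v)|\le4\sqrt n+2|v|$. Since $D^2/\sqrt n\to\infty$, every minimizer of $|\cdot|^2/2-\zeta\cdot F$ lies in the ball of radius $D/8$. This applies to both $F=g_i$ and $F=G_i$.

*Comparing the statistics.* Let $R(\tau)$ be the value of (1) for $G_1,\dots,G_n$. Consider $\tau$ and the $2k$ vectors $\tau'$ obtained by changing one coordinate of $\tau$ by $\pm N^{-5}$. Along a subcritical sequence, Section S2.3.6 and a union bound show that, with probability tending to one, each of these problems has a certificate with $|\zeta|\le d^{-1/2}$.

Use the multiplier for $\tau$ in the weak duality bound (S.5), applied to $\mathbf h$. By (S.12), this gives
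$$R_n(\mathbf h)\ge R(\tau)-2N^{-10}.$$

For the reverse bound, weak duality with the multiplier for $\tau'$ gives $R(\tau')\le R(\tau)+2N^{-5}$. If $y'$ is the solution for $\tau'$, then
$$\Big|\sum_{i\le n}\mathbf h(x_i+y_i')-\sqrt n(\tau-\tau')\Big|\le nN^{-10}<\sqrt{n/k}\;N^{-5}.$$
The right side is the inradius of the cross-polytope with vertices $\sqrt n(\tau-\tau')$. The $2k$ sums therefore contain the origin in their convex hull, and a mixture of the plans $y'$ is feasible for $\mathbf h$. We conclude that
$$|R_n(\mathbf h)-R(\tau)|\le2N^{-5}$$
with probability tending to one. The same holds for the second sample, whose comparison statistic is independent of the first.

*Conditioning on $\mathbf h$.* On $(0,1/2]$, the density of $\nu_{k,\lambda}$ is at most $CNu^{-1/2}$. Its mass above $1/4$ tends to zero. A shift by $2N^{-5}$ therefore changes its distribution function by $o(1)$.

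Let $F_{\mathbf h}(u)=\mathbb P(R_n(\mathbf h)\le u\mid\mathbf h)$. The two samples are independent given $\mathbf h$. Theorem 3.1 thus gives, uniformly in $u$,
$$\mathbb E[F_{\mathbf h}(u)^j]-\nu_{k,\lambda}([0,u])^j\to0,\qquad j=1,2 .$$
Chebyshev's inequality at finitely many quantiles, followed by monotonicity, proves the first assertion.

For the second assertion, the plans in Section S2.5 move each point by at most $2\le D/8$. The convex hull of their normalized moment vectors contains a ball of radius $c\sqrt N$. It still contains the origin after the perturbation (S.12). Hence $\mathbb P(R_n(\mathbf h)\le\alpha')\to1$, and Markov's inequality gives the conditional statement. ∎
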